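# On the Limits of Gap-dependent Bounds for Offline Reinforcement Learning after One Policy Switch

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cui and Du (2022) proved that $\widetilde O(H^3/(P\Delta^2))$ independent trajectories identify an optimal policy of a tabular MDP. Here $H$ is the horizon, $\Delta$ is the minimum gap, and $P$ lower bounds the coverage of the state-action pairs used by optimal policies. If an $\epsilon$-optimal policy is enough, $\widetilde O(H^3/(P\epsilon^2))$ independent trajectories suffice, whatever the gap. We show that this saving can vanish when the behavior policy is changed a single time in response to earlier data. For adaptively collected data with $S$ states and $\Delta\lesssim1/\log H$, the minimax sample complexity is

$$\widetilde\Theta\left(\min\left\{\frac{H^3}{P\Delta^2},\ \frac{H^3}{P\epsilon^2}+\frac{H^2\min\{S,1/P\}}{P\epsilon}\right\}\right).$$

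Thus, once $\min\{S,1/P\}\ge H^2/\Delta^2$, the $\epsilon$-free bound of Wang, Cui and Du is optimal at every accuracy from $\epsilon=0$ to $\epsilon=H/\mathrm{polylog}$. Without a gap, one policy switch raises the dependence on coverage from $1/P$ to $1/P^2$, even at constant horizon.

## 1 Introduction

Offline reinforcement learning (RL) asks for a good policy given only logged trajectories. A central message of its theory is that the log only has to cover an optimal policy. Wang, Cui and Du (2022) introduced a strong form of this condition, *uniform optimal policy coverage*: each state-action pair used by an optimal policy is logged with probability at least $P$. They showed that if every positive suboptimality gap is at least $\Delta$, then $\widetilde O(H^3/(P\Delta^2))$ trajectories give an exactly optimal policy. This bound involves neither the accuracy $\epsilon$ nor, beyond logarithms, the number of states $S$.

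How far can it be improved? Their lower bound is $\Omega(H/(P\Delta^2))$ and needs $\epsilon\lesssim H\Delta$. For larger $\epsilon$ the gap looks irrelevant, since results of Li et al. (2024) give $\widetilde O(H^3/(P\epsilon^2))$ with no gap assumption.

These results concern independent trajectories from one policy. Real logs often come from a system whose policy was revised after its first results came in. When *all* state-action pairs are covered, such adaptivity does not change the minimax rate (Madhow et al., 2023). We show that it does when only optimal policies are covered, and we determine the new rate.

### 1.1 Main Contributions

Write $S_P=\min\{S,1/P\}$ and, with $1/0=\infty$,

$$\Phi=\min\left\{\frac{H^3}{P\Delta^2},\ \frac{H^3}{P\epsilon^2}+\frac{H^2S_P}{P\epsilon}\right\}.$$

1. Our main result is an $\widetilde\Omega(\Phi)$ lower bound for all algorithms (Corollary 6.1). It uses three actions and one policy switch. It holds even if both behavior policies are disclosed and the optimal action is unique wherever an optimal policy goes.

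2. It follows that $H^3/(P\Delta^2)$ is the right rate for exact identification from adaptive data, already with 25 states. When $S_P\ge H^2/\Delta^2$, it is also the right rate for finding a policy that is merely $H/\mathrm{polylog}$-optimal (Corollary 6.2).

3. Without a gap, $\widetilde\Omega(H^2/(P^2\epsilon))$ trajectories can be necessary (Corollary 6.3). So the cost of adaptivity is not bounded by any function of the horizon.

4. We give a matching $\widetilde O(\Phi)$ upper bound for arbitrarily many switches (Theorem 4.2). The first term of $\Phi$ is attained by plain VI-LCB, which knows neither $P$ nor $\Delta$ (Theorem 4.1).

| Data | Condition | Upper bound | Lower bound |
|---|---|---|---|
| independent | $P,\Delta$ | $\widetilde O\big(\frac{H^3}{P\max\{\Delta,\epsilon\}^2}\big)$ | $\Omega\big(\frac{H}{P\Delta^2}\big)$ for $\epsilon\lesssim H\Delta$ |
| **adaptive** | $P$ | $\widetilde O\big(\frac{H^3}{P\epsilon^2}+\frac{H^2S_P}{P\epsilon}\big)$ | matching |
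| **adaptive** | $P,\Delta$ | $\widetilde O(\Phi)$ | matching |
| **adaptive** | $P,\Delta$, $S_P\ge H^2/\Delta^2$ | $\widetilde O\big(\frac{H^3}{P\Delta^2}\big)$ | matching for all $\epsilon\le H/\mathrm{polylog}$ |

*Table 1: Numbers of trajectories. The first row is due to Wang, Cui and Du (2022) and Li et al. (2024). The others are proved here, with bounds matching up to logarithms.*

## 2 Related Work

**Gap-dependent Bounds in Offline RL.** The closest work is Wang, Cui and Du (2022), whose setting we keep except for independence. Nguyen-Tang et al. (2023) allow adaptive data in linear MDPs. They obtain $1/N$ rates, and exact identification under further uniqueness and spanning conditions. Their upper and lower bounds differ by polynomial factors in horizon, dimension and coverage. Liu, Snyder and Wei (2026) prove gap-dependent lower bounds whose source is function approximation.

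**Independent Data with Partial Coverage.** Li et al. (2024) show that $\widetilde O(H^3SC^*_{\rm clipped}/\epsilon^2)$ independent trajectories suffice for $\epsilon\in(0,H]$, where $C^*_{\rm clipped}=\max_{h,s,a}\min\{d^{\pi^*}_h(s,a),1/S\}/d^\mu_h(s,a)$. Uniform optimal policy coverage implies $SC^*_{\rm clipped}\le1/P$, which gives the bound quoted above.

**Adaptively Collected Data.** Jin, Yang and Wang (2021) analyze pessimism on adaptive data in linear MDPs, and Jin et al. (2022) do so for contextual bandits. Madhow et al. (2023) treat tabular MDPs. They recover the usual minimax rates under full coverage, and their instance-dependent evaluation bounds carry extra powers of $S$. In linear regression, adaptive designs are known to cost a factor of the dimension (Lattimore, 2023; see also Lin et al., 2023).

**Borrowed Techniques.** Our priors use moment matching, as in lower bounds for estimating an $\ell_1$ norm (Cai and Low, 2011) and a support size (Wu and Yang, 2019). Punishing a wrong action at an unseen state comes from imitation learning (Rajaraman et al., 2020). The slow leak into good and bad absorbing states appears in Wang, Cui and Du (2022) and earlier work. The upper bounds use the tape model of Madhow et al. (2023), the total variance argument of Azar, Munos and Kappen (2013), and the removal of poorly covered pairs as in Kidambi et al. (2020).

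## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathrm{Var}_q(W)$ for the variance of $W$ under $q$. The letters $c,C$ denote positive absolute constants, and tildes hide logarithmic factors.

### 3.1 Markov Decision Processes

An MDP has $S$ states, $A$ actions, horizon $H$, initial law $p_0$, known rewards $r_h(s,a)\in[0,1]$, and unknown transition laws $p_z$ indexed by triples $z=(h,s,a)$. All trajectories end in a fixed state at step $H+1$. Policies are Markov and may be randomized.

We use $V_h^\pi,V_h^*,Q_h^*$ for value functions, $V_0^\pi=\mathbb E_{s\sim p_0}V_1^\pi(s)$ for the value of $\pi$, and $d^\pi(z)$ for the probability that $\pi$ visits $z$. A policy is $\epsilon$-optimal if $V_0^*-V_0^\pi\le\epsilon$. Let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and let $\mathrm{gap}_{\min}$ be its smallest positive value. Telescoping gives

$$V_h^*(s)-V_h^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge h}\mathrm{gap}_t(s_t,a_t)\,\Big|\,s_h=s\Big].\tag{1}$$

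Call $(h,s)$ *optimally reachable* if some optimal policy visits it with positive probability, and let $Z^*$ be the set of triples so visited. By (1), $Z^*$ consists of the zero-gap actions at optimally reachable states, and all their successors are optimally reachable. A policy that plays zero-gap actions at all optimally reachable states is optimal.

### 3.2 Offline Reinforcement Learning with Adaptive Data

A *logger* produces $N$ trajectories. It runs a policy $\mu^k$ in episode $k$, chosen from the earlier trajectories and private randomness. An instance is an MDP together with a logger. Like the behavior policy in the independent setting, the logger may be tailored to the MDP.

A *one-switch* logger runs a fixed policy for $\lfloor N/2\rfloor$ episodes, and then chooses one policy for all remaining episodes.

**Assumption 3.1 (Uniform optimal policy coverage).** Almost surely, $\frac1N\sum_{k=1}^Nd^{\mu^k}(z)\ge P$ for all $z\in Z^*$.

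When $\mu^k\equiv\mu$, this is the assumption of Wang, Cui and Du (2022).

### 3.3 Two Forms of Value Iteration

Let $N_z$ be the number of visits to $z$, and let $\hat p_z^{(k)}$ be the empirical law of the first $k$ transitions out of $z$ (zero if $k=0$). Put

$$\iota=\log\frac{6HSAN}{\delta},\qquad n=\lceil NP/2\rceil,\qquad \varphi_k(q,W)=\sqrt{\frac{\mathrm{Var}_q(W)\,\iota}{k}}+\frac{H\iota}{k}.$$

Both algorithms run backward from value zero at step $H+1$. They take the value of a state to be its largest $Q$-value, and output a deterministic greedy policy $\hat\pi$.

**Algorithm 1 (VI-LCB as in Wang, Cui and Du, without subsampling).**

$$\underline Q_h(s,a)=\max\Big\{0,\ r_h(s,a)+\hat p_z^{(N_z)\top}\underline V_{h+1}-6\varphi_{N_z\vee\iota}\big(\hat p_z^{(N_z)},\underline V_{h+1}\big)\Big\}.$$

**Algorithm 2 (Closed-set value iteration).** With the convention $0\cdot(-\infty)=0$,

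$$\hat Q_h(s,a)=\begin{cases}r_h(s,a)+\hat p_z^{(n)\top}\hat V_{h+1}&\text{if }N_z\ge n,\\-\infty&\text{otherwise.}\end{cases}$$

## 4 Gap-dependent Upper Bounds with Assumption 3.1

Both theorems allow any logger that satisfies Assumption 3.1. They are proved in Appendix A.

**Theorem 4.1.** *Let $0<\Delta\le H$ and $\mathrm{gap}_{\min}\ge\Delta$. If $N\ge CH^3\iota/(P\Delta^2)$, then Algorithm 1 outputs an optimal policy with probability at least $1-\delta$.*

**Theorem 4.2.** *Let $\Delta,\epsilon\in[0,H]$ and $\mathrm{gap}_{\min}\ge\Delta$. If $N\ge C\iota\Phi$, then Algorithm 2 outputs an $\epsilon$-optimal policy with probability at least $1-\delta$.*

The term $H^2S_P/(P\epsilon)$ is not caused by the mere presence of several behavior policies. Appendix C proves the following benchmark by a routine splitting argument.

**Proposition 4.1.** *If $\mu^1,\dots,\mu^N$ are fixed in advance and satisfy Assumption 3.1, then for $\epsilon\in(0,H]$, $N\ge CH^3\iota/(P\epsilon^2)$ trajectories suffice to find an $\epsilon$-optimal policy with probability at least $1-\delta$.*

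## 5 Main Proof Techniques

This section gives an overview of the lower bound. The proof is in Appendix B.

### 5.1 Forging a Coverage Pattern

The learner must choose between two branches. One is *genuine* and contains the optimal policy. The other is a *decoy*. The first behavior policy samples the random transitions of both, and moment matching makes the two samples look alike.

To satisfy Assumption 3.1, the second policy must visit the remaining triples that the optimal policy uses. This pattern of visits, which we call a *label*, discloses information about the genuine branch that the first batch does not contain.

On the decoy, the logger draws a label from the posterior it would have if the decoy were genuine. The joint law of data and labels is then as hard to distinguish as the law of the data alone. This draw is the only use of adaptivity. The second policy reaches its targets by detours that avoid the unknown random transitions, so the learner gets no fresh sample with which to test a label.

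### 5.2 Making the Decoy Worse and Dangerous

Each branch has two parts. In the *value stages*, the decoy loses a little value at each of $\Theta(H)$ decisions, and the losses add up to a gap $\Gamma$ at the root. Unlogged actions turn all near-ties inside the decoy into exact ties, so no small gap appears. Detecting the decoy here takes about $H^3/\Gamma^2$ visits.

In the *trap stages*, the agent occasionally falls into one of $m\asymp S_P$ rooms and needs a key to leave. The label reveals some of the keys. In the genuine branch the other rooms have probability zero, but in the decoy they do not, and this costs the learner $\Psi$. Detecting the decoy here takes about $H^2m/\Psi$ visits.

The traps do not affect $V^*$. Hence $\Psi$ can be far larger than $\Gamma$: an action with a tiny gap leads to a region where the learner cannot act well.

## 6 Gap-dependent Lower Bounds

Throughout this section $H\ge H_0$ for an absolute constant $H_0$, and $S\ge25$, $A\ge3$, $0<P\le1/192$, $\Lambda=\log(HS_P)$. The algorithm $\mathbf{ALG}$ may be randomized. It receives the trajectories, the rewards, all problem parameters and both behavior policies.

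**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\Gamma\le cH/\log^3H$ and $0<\Psi\le cH/\Lambda^3$, and suppose*

$$2\le N\le\frac{c}{P\Lambda^3}\min\left\{\frac{H^3}{\Gamma^2},\frac{H^2S_P}{\Psi}\right\}.$$

*For every $\mathbf{ALG}$ there are an MDP with $\mathrm{gap}_{\min}\ge\min\{\Gamma,c/\log H\}$ and a one-switch logger satisfying Assumption 3.1 such that*

$$\mathbb P\big[V_0^*-V_0^{\hat\pi}\ge\Gamma/4+\Psi\big]\ge1/3.$$

*In this MDP every optimally reachable state has exactly one optimal action.*

Two choices of $(\Gamma,\Psi)$ give the bound that matches Theorem 4.2.

**Corollary 6.1.** *Let $c'=c/32$, $0<\Delta\le c'/\log H$ and $0\le\epsilon\le c'H/\Lambda^3$. If $2\le N\le c'\Phi/\Lambda^3$, then every $\mathbf{ALG}$ fails to be $\epsilon$-optimal with probability at least $1/3$ on some one-switch instance that satisfies Assumption 3.1 and has $\mathrm{gap}_{\min}\ge\Delta$.*

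*Proof.* If $\epsilon\le H/S_P$, then $P\Phi\le2H^3/\max\{\Delta,\epsilon\}^2$. Take $\Gamma=\max\{\Delta,4\epsilon\}$, so that $H^3/\Gamma^2\ge P\Phi/32$, and take $\Psi>0$ small enough. If $\epsilon>H/S_P$, then $P\Phi\le2\min\{H^3/\Delta^2,H^2S_P/\epsilon\}$. Take $\Gamma=\Delta$ and $\Psi=\epsilon$. In both cases Theorem 6.1 applies and $\Gamma/4+\Psi>\epsilon$. ∎

We have $\Phi=H^3/(P\Delta^2)$ when $\epsilon\le\Delta$. The same holds for all $\epsilon\le H$ when $S_P\ge H^2/\Delta^2$.

**Corollary 6.2.** *Let $0<\Delta\le c'/\log H$. Exact identification needs $\widetilde\Omega(H^3/(P\Delta^2))$ trajectories. If $S_P\ge H^2/\Delta^2$, the same number is needed for every $\epsilon\le c'H/\Lambda^3$. In both cases Algorithm 1 is minimax optimal up to logarithms.*

Taking $\Delta$ small gives the gap-free statement.

**Corollary 6.3.** *With no gap assumption, $S\ge1/P$ and $0<\epsilon\le c'H/\Lambda^3$, finding an $\epsilon$-optimal policy needs $\widetilde\Omega\big(H^3/(P\epsilon^2)+H^2/(P^2\epsilon)\big)$ trajectories.*

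For example, take $P=1/S$, so that the average occupancy has $C^*_{\rm clipped}\le1$. Let $H=H_0$ and $\epsilon=c'H/\Lambda^3$. Then $\widetilde O(S)$ independent trajectories suffice, while $\widetilde\Omega(S^2)$ are needed after one switch.

## 7 Conclusion

We determined, up to logarithms, the sample complexity of offline RL from adaptive data under uniform optimal policy coverage. In this model the bound $H^3/(P\Delta^2)$ is optimal for exact identification. When $S_P$ is large, it stays optimal if we settle for a rough solution.

Our lower bound uses the switch, so it does not determine the power of $H$ for independent trajectories. It also uses that coverage holds on average over the log and that the logger is tailored to the MDP. We have not treated coverage in every single episode, gaps above $c'/\log H$, or the density-ratio condition $C^*$.

## A Proofs of the Upper Bounds

### A.1 Proof Preparation

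Give each triple $z$ an independent tape of $N$ i.i.d. draws from $p_z$, and let its $k$-th visit read the $k$-th entry. This generates the correct law of the data for every logger. It also defines $\hat p_z^{(k)}$ for all $k\le N$, whether or not those entries are observed.

Since $\Phi\ge H/P$, the hypothesis of either theorem gives $NP\ge8H\iota$ for large $C$. Put $\beta=\sqrt{H^3\iota/n}$, so that $\beta\le H$.

**Lemma A.1.** *With probability at least $1-\delta$:*

1. *$|(\hat p_z^{(k)}-p_z)^\top V^*_{h+1}|\le3\varphi_k(\hat p_z^{(k)},V_{h+1}^*)$ for all $z$ and $k\in[N]$;*
2. *$\mathrm{KL}(\hat p_z^{(n)}\|p_z)\le2\iota\,|\mathrm{supp}\,\hat p_z^{(n)}|/n$ for all $z$;*
3. *$N_z\ge n$ for all $z\in Z^*$.*

*Proof.* Consider $k$ i.i.d. variables in $[0,H]$ with empirical variance $\hat v$. Their average is within $\sqrt{2\hat v\iota/k}+3H\iota/k$ of the mean with probability at least $1-3e^{-\iota}$ (Audibert et al., 2009, Theorem 1). This gives item 1 for each $(z,k)$.

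At most $(SN)^j$ empirical laws of $n$ draws have support size $j$. Each such law $q$ occurs with probability at most $e^{-n\mathrm{KL}(q\|p_z)}$ (Cover and Thomas, 2006, Theorem 11.1.4). So item 2 fails at $z$ with probability at most $\sum_{j\ge1}(SN)^je^{-2j\iota}\le2e^{-\iota}$.

Conditioning episode by episode gives $\mathbb E\exp\big(-N_z+(1-1/e)\sum_kd^{\mu^k}(z)\big)\le1$. Hence $\mathbb P[N_z<NP/2]\le e^{-NP/8}\le e^{-\iota}$ for $z\in Z^*$. A union bound finishes the proof. ∎

**Lemma A.2 (Accumulated error).** *Let $s_h,\dots,s_{H+1}$ be a Markov chain with kernels $q_t(s)$. Let $W_t$ take values in $[0,H]$, with $W_{H+1}=0$. Let $n\ge H\iota$, $\kappa\ge1$ and $e_t(s)=\kappa\varphi_n(q_t(s),W_{t+1})$. If $q_t(s)^\top W_{t+1}\le W_t(s)+e_t(s)$ at every state the chain can visit, then $B:=\mathbb E\sum_te_t(s_t)\le7\kappa^2\beta$.*

*Proof.* With $x=W_t(s)$ and $y=q_t(s)^\top W_{t+1}$, the hypothesis gives $x^2-y^2\le2H(x-y+e_t(s))$. Telescoping $W_t^2$ and then $W_t$ yields

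$$\mathbb E\sum_t\mathrm{Var}_{q_t(s_t)}(W_{t+1})\le\mathbb E\sum_t\big[W_t(s_t)^2-(q_t(s_t)^\top W_{t+1})^2\big]\le2H^2+2HB.$$

By Cauchy–Schwarz and $\beta\le H$,

$$B\le\frac{\kappa\beta}{H}\sqrt{2H^2+2HB}+\frac{\kappa\beta^2}{H}\le(1+\sqrt2)\kappa\beta+\frac B2+\kappa^2\beta.$$

Rearranging proves the claim. ∎

From now on we work on the event of Lemma A.1.

**Lemma A.3.** *Consider the MDP with kernels $\hat p_z^{(k_z)}$, for any choice of $n\le k_z\le N$. For a deterministic $\pi$, let $\hat V^\pi_h(s)$ be its value in this MDP. Let $\hat G_h^\pi(s)$ be its expected sum of true gaps in this MDP, starting from $(h,s)$. Then*

$$|\hat V_h^\pi(s)-V_h^*(s)+\hat G_h^\pi(s)|\le63\beta.$$

*Proof.* By the Bellman equations, the quantity inside the absolute value is the expected sum of $(\hat p_z^{(k_z)}-p_z)^\top V^*_{t+1}$ along the empirical chain. Apply Lemma A.2 with $W=V^*$ and $\kappa=3$. Its hypothesis follows from Lemma A.1(1) and $p_z^\top V^*_{t+1}\le V_t^*(s)$. ∎

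Fix a deterministic $\pi^*$ with zero gaps everywhere. Empirical supports lie inside true supports. So, from an optimally reachable state, $\pi^*$ stays in $Z^*$ under the empirical kernels too.

### A.2 Proof of Theorem 4.1

We first show $\underline Q\le Q^*$ by backward induction. If $N_z\le\iota$, the penalty is at least $6H$ and $\underline Q_h(s,a)=0$.

Otherwise write $k=N_z$, $q=\hat p_z^{(k)}$ and $D=V_{h+1}^*-\underline V_{h+1}$, which takes values in $[0,H]$. We have

$$\sqrt{\mathrm{Var}_q(V^*_{h+1})}\le\sqrt{\mathrm{Var}_q(\underline V_{h+1})}+\sqrt{Hq^\top D},\qquad 3\sqrt{\frac{Hq^\top D\,\iota}{k}}\le q^\top D+\frac{9H\iota}{4k}.$$

With Lemma A.1(1), these give $q^\top\underline V_{h+1}\le p_z^\top V_{h+1}^*+6\varphi_k(q,\underline V_{h+1})$. Hence $\underline Q_h(s,a)\le Q_h^*(s,a)$.

Now start $\pi^*$ from an optimally reachable $(h,s)$, and take $k_z=\max\{N_z,n\}$. Every triple it meets has $N_z\ge n$. The update of Algorithm 1 therefore verifies the hypothesis of Lemma A.2 with $W=\underline V$ and $\kappa=6$. Unrolling the update and using Lemma A.3,

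$$\underline Q_h(s,\pi^*_h(s))\ge\hat V_h^{\pi^*}(s)-252\beta\ge V_h^*(s)-315\beta.$$

For large $C$ we have $315\beta<\Delta$. Every suboptimal action has $\underline Q_h(s,a)\le V_h^*(s)-\Delta$, so it is not chosen. ∎

### A.3 Proof of Theorem 4.2

Take $k_z=n$ for all $z$. If $\hat V_h(s)$ is finite, then the empirical chain of $\hat\pi$ from $(h,s)$ meets only states of finite value, and $\hat V_h(s)=\hat V_h^{\hat\pi}(s)$. At an optimally reachable state, Lemma A.1(3) gives $\hat V_h(s)\ge\hat V_h^{\pi^*}(s)$. Applying Lemma A.3 to both policies,

$$\hat G_h^{\hat\pi}(s)\le126\beta\quad\text{at every optimally reachable }(h,s).\tag{2}$$

If $N\ge CH^3\iota/(P\Delta^2)$, then $126\beta<\Delta$. So $\hat\pi$ has zero gap at all these states and is optimal.

For the second term of $\Phi$, fix the data. Let $\mathsf P$ and $\hat{\mathsf P}$ be the trajectory laws of $\hat\pi$ from $p_0$ under the true and empirical kernels. At each step, at most $\min\{S,N/n\}\le2S_P$ states have finite value. Every kernel met under $\hat{\mathsf P}$ is supported on such states. By Lemma A.1(2) and the chain rule,

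$$\mathrm{KL}(\hat{\mathsf P}\|\mathsf P)\le4HS_P\iota/n.$$

Let $G$ be the sum of gaps along a trajectory, and let $\tau$ be the first step at which the partial sum reaches $H$. On $\{\tau\le H\}$, the gaps before $\tau$ total less than $H$. By (1), those from $\tau$ on have conditional mean at most $H$. Therefore $\mathbb E_{\mathsf P}G\le2\,\mathbb E_{\mathsf P}\min\{G,H\}$.

Pointwise, $\mathsf P\le2\hat{\mathsf P}+2(\sqrt{\mathsf P}-\sqrt{\hat{\mathsf P}})^2$. Also $\sum(\sqrt{\mathsf P}-\sqrt{\hat{\mathsf P}})^2\le\mathrm{KL}(\hat{\mathsf P}\|\mathsf P)$. Together with (2),

$$V_0^*-V_0^{\hat\pi}=\mathbb E_{\mathsf P}G\le4\,\mathbb E_{\hat{\mathsf P}}G+4H\,\mathrm{KL}(\hat{\mathsf P}\|\mathsf P)\le504\beta+\frac{16H^2S_P\iota}{n}.$$

This is at most $\epsilon$ when $N\ge C\iota\big(H^3/(P\epsilon^2)+H^2S_P/(P\epsilon)\big)$. ∎

## B Proof of Theorem 6.1

### B.1 Tools

For an integer $L\ge10$, let $B_L\sim\mathrm{Bin}(2L,1/2)-L$. Let $\nu_L^{\rm ev}$ and $\nu_L^{\rm od}$ be its laws conditioned on being even and odd.

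**Lemma B.1.** *The laws $\nu_L^{\rm ev}$ and $\nu_L^{\rm od}$ have the same moments of order below $2L$, and both have second moment $L/2$. Moreover,*

$$\mathbb E_{\rm od}|B_L|-\mathbb E_{\rm ev}|B_L|\ge\frac1{2\sqrt L},\qquad\nu_L^{\rm ev}(\{0\})\ge\frac1{\sqrt L}.$$

*Proof.* The expectation $\mathbb E[(-1)^{B_L}f(B_L)]$ is a multiple of the $2L$-th finite difference of $f$. It therefore vanishes for polynomials of degree below $2L$. So each parity has probability $1/2$, and both conditional laws share those moments with $B_L$.

Write $B_L=B_{L-1}+B_1$ with independent summands. Averaging over $B_1$ gives $\mathbb E[(-1)^{B_L}|B_L|]=-\frac12\mathbb P[B_{L-1}=0]$. Hence the difference of means equals $\mathbb P[B_{L-1}=0]$. Also $\nu_L^{\rm ev}(\{0\})=2\mathbb P[B_L=0]$. Both inequalities now follow from $\binom{2k}{k}\ge4^k/(2\sqrt k)$. ∎

**Lemma B.2.** *Let $\mathsf P_\theta=(1+\theta f)\mathsf P_0$ be laws on a finite set, with $\mathbb E_0f=0$ and $k\,\mathbb E_0f^2\le1$. Suppose two priors on $\theta\in[-1,1]$ have the same moments of order below $L$, where $L\ge10$. Then the two resulting mixtures of $\mathsf P_\theta^{\otimes k}$ are within $2^{-L}$ in total variation.*

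*Proof.* Let $\alpha_j\in[-2,2]$ be the difference of the $j$-th moments. Relative to $\mathsf P_0^{\otimes k}$, the two densities differ by $\sum_{F\subseteq[k]}\alpha_{|F|}\prod_{i\in F}f(x_i)$. The terms are orthogonal, so the squared $L^2$ norm is at most

$$4\sum_{j\ge L}\binom kj(\mathbb E_0f^2)^j\le\frac8{L!}.$$

The total variation is thus at most $\sqrt{2/L!}\le2^{-L}$. ∎

### B.2 Construction of the MDP Family and Behavior Policies

**Parameters.** Set

$$T=\Big\lfloor\frac{H-2}8\Big\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac{S-9}4,\frac1{8P}\Big\}\Big\rfloor,\qquad\rho=96P,$$

$$L_1=\lceil\log_2H\rceil+10,\qquad L_2=\lceil\log_2(Hm)\rceil+10,\qquad u=\frac{8\sqrt{L_1}\,\Gamma}T,\qquad v=\frac{128\sqrt{L_2}\,\Psi}{T^2m}.$$

Then $m\ge4$, $S_P/16\le m\le S_P$ and $\rho\le1/2$. Choose $H_0$ so that, for all $H\ge H_0$ and $m\ge4$,

$$T\ge H/9,\qquad 64L_1^2/T\le1/20,\qquad12\sqrt{L_2}/(Tm)\le1/20.\tag{3}$$

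For small enough $c$, we have $c/\log H\le1/(2L_1)$, and the hypotheses of the theorem imply

$$uL_1\le\frac1{32},\qquad vmL_2^2\le\frac1{2T},\qquad2N\rho u^2L_1^2\le T,\qquad N\rho vL_2^2\le1.\tag{4}$$

**Conventions.** We work with *net* rewards $r-1/2$. This changes neither gaps nor suboptimalities.

- Actions described below have net reward $0$ unless stated otherwise. A *charged* action has net reward $-1/2$.
- Every action not described is charged and leads to the bad state $s_b$.
- A pair $(h,s)$ not described has one uncharged action, which leads to $s_b$.

**Common part.** The initial state is a root with probability $1/2$, and $s_g$ or $s_b$ with probability $1/4$ each. Each of $s_g,s_b$ has one action that stays in place. At $s_g$ it has net reward $1/2$ in steps $6T+3,\dots,8T+2$. Reaching $s_g$ by step $6T+3$ is thus worth $T$, and $s_b$ is worth $0$.

At the root, action $i\in\{1,2\}$ leads to the hub of branch $i$. Each branch has its own hub, junction, corridor, $m$ rooms and $m$ doors, one per room. This uses $4m+9\le S$ states.

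A branch consists of $T$ trap stages followed by $T$ value stages, each lasting three steps. After them, at step $6T+2$, the hub has one action, which leads to $s_g$ or $s_b$ with equal probability. Every stage has this form:

1. At the hub, *advance* leads to the junction. The charged action *detour* leads to the door of a uniformly random room among those used in the stage.
2. At a door, *enter* leads to its room and *skip* leads to the corridor. The junction is described below.
3. The corridor has one action, leading to the hub. The rooms are described below.

**Trap stage $t\in[T]$.** The parameters are integers $|Y_{t,j}|\le L_2$ and keys $\mathrm{key}_{t,j}\in\{1,2\}$, for $j\in[m]$. The junction has one action. It leads to room $j$ with probability $vY_{t,j}^2$, and to the corridor otherwise. In room $j$, actions 1 and 2 are uncharged. Action $\mathrm{key}_{t,j}$ leads to the hub, and the other leads to $s_b$.

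**Value stage $t\in[T]$.** The parameter is an integer $|X_t|\le L_1$. The stage uses four rooms, $y_{\pm1}$ and $y'_{\pm1}$. Put $q=8uL_1\le1/4$. At the junction, action $a\in\{\pm1\}$ leads to

$$s_g\text{ w.p. }\frac{1+2auX_t}{2T},\qquad s_b\text{ w.p. }\frac{1-2auX_t}{2T},\qquad y'_a\text{ w.p. }q,\qquad y_a\text{ w.p. }1-\frac1T-q.$$

In $y_a$, the charged action *pay* leads to the hub. The action *gate* leads to the hub if the gate is open, and to $s_b$ otherwise. In $y_a'$, *pass* leads to the hub. The action *bet* leads to $s_g$ with a winning probability given below, and to $s_b$ otherwise.

Define $w_{T+1}=T/2$ and $w_t=\frac12+u|X_t|+(1-\frac1T)w_{t+1}$. By (4),

$$w_1=\frac T2+u\sum_{t=1}^T\Big(1-\frac1T\Big)^{t-1}|X_t|,\qquad\frac T2\le w_t\le\frac{17T}{32},\qquad w_t\ge w_{t+1}-\frac1{32}.\tag{5}$$

**Two kinds of branch.** All the $X_t$, $Y_{t,j}$ and keys are independent, and keys are uniform.

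- In a *genuine* branch, $X_t\sim\nu_{L_1}^{\rm od}$ and $Y_{t,j}\sim\nu_{L_2}^{\rm ev}$. The gate in $y_a$ is open exactly when $a=\operatorname{sign}X_t$. All winning probabilities are zero.
- In a *decoy*, $X_t\sim\nu_{L_1}^{\rm ev}$ and $Y_{t,j}\sim\nu_{L_2}^{\rm od}$. All gates are open. The winning probability in $y'_a$ is $\big(w_{t+1}+|X_t|/(4L_1)\big)/T$ if $aX_t<0$, and zero otherwise. By (5) it is at most $1$.

In *world* $I\in\{1,2\}$, branch $I$ is genuine and branch $J=3-I$ is a decoy. In the auxiliary *world* $0$, both are genuine. Superscripts indicate the branch, and $\vartheta^i=(X^i,Y^i)$. The reward function is the same in all these MDPs.

**First behavior policy.** At the root, $\mu^{(1)}$ plays actions 1 and 2 with probability $\rho$ each, and action 3 otherwise. It advances at hubs, skips at doors, and picks $a$ uniformly at value junctions. It plays action 3 in trap rooms, *pay* in $y_a$, and *pass* in $y'_a$. Elsewhere it plays the only uncharged action.

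Let $\mathcal D_1$ be its $\lfloor N/2\rfloor$ trajectories. Their law depends only on $(\vartheta^1,\vartheta^2)$, and only through the junction transitions.

**Second behavior policy.** A *label* is a pair $(R,\sigma)$ with $R\subseteq[T]\times[m]$ and $\sigma\in\{\pm1\}^T$.

- A genuine branch gets its true label: $R=\{(t,j):Y_{t,j}\ne0\}$ and $\sigma_t=\operatorname{sign}X_t$.
- In world $I$, the logger draws the label of the decoy from the *world-0 conditional law* of the label of branch $J$ given $(\vartheta^I,\mathcal D_1)$. If this condition has probability zero in world 0, it uses a fixed label.

The policy $\mu^{(2)}$ picks a branch uniformly and takes the detour in every stage. In trap stage $t$, it enters room $j$ exactly when $(t,j)\in R$, and plays the key there. In value stage $t$, it enters exactly $y_{\sigma_t}$ and $y'_{\sigma_t}$, where it plays *gate* and *pass*. In all other states it agrees with $\mu^{(1)}$. In every world, an episode that enters a branch under $\mu^{(2)}$ returns to the hub after each stage.

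We need three lemmas, which are proved in Sections B.4 to B.6.

**Lemma B.3.** *In world $I$, the optimal net value at the first hub of branch $i$ is $w_1^i$. The event $\xi=\{w_1^I-w_1^J\ge\Gamma\}$ has probability at least $19/20$. On $\xi$, we have $\mathrm{gap}_{\min}\ge\min\{\Gamma,1/(2L_1)\}$, every optimally reachable state has one optimal action, and Assumption 3.1 holds.*

**Lemma B.4.** *Let $\mathcal O$ consist of $\mathcal D_1$, the two labels, and the keys indexed by $R^1$ and $R^2$. The laws of $(\mathcal O,\hat\pi)$ in world $I$ and world $0$ are within $2^{-9}$ in total variation. Given $(\mathcal O,\hat\pi)$, the remaining keys are independent and uniform.*

**Lemma B.5.** *Let $\omega_{t,j}$ be the probability that a policy $\pi$ does not play the key in room $j$ of trap stage $t$ of the decoy. Let $W_t$ be the positive part of its net value at the hub of that stage. Then $W_1\le w_1^J-\frac{vT}4\sum_{t,j}\omega_{t,j}$.*

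### B.3 Main Proof

Let $E_i$ be the event that $\hat\pi$ plays action $i$ at the root with probability at most $1/2$. One of $E_1,E_2$ always occurs. So we may fix $I$ such that $E_I$ has probability at least $1/2$ in world 0.

Let $U=Tm-|R^J|$. In world 0, $U$ is binomial with mean at least $Tm/\sqrt{L_2}$, by Lemma B.1. Chebyshev's inequality gives $U\ge Tm/(2\sqrt{L_2})$ except with probability $4\sqrt{L_2}/(Tm)$. By Lemma B.4, in world $I$,

$$\mathbb P\Big[E_I,\ U\ge\frac{Tm}{2\sqrt{L_2}}\Big]\ge\frac12-\frac{4\sqrt{L_2}}{Tm}-2^{-9}.$$

Condition on $(\mathcal O,\hat\pi)$ in this event, and define $\omega_{t,j}$ from $\hat\pi$. For $(t,j)\notin R^J$, these $U$ variables are independent, lie in $[0,1]$, and have mean at least $1/2$. By Chebyshev's inequality, their sum is at least $U/4$ except with probability $4/U\le8\sqrt{L_2}/(Tm)$.

Now use (3) and Lemma B.3. With probability at least $\frac12-2^{-9}-\frac1{10}>\frac13$, the events $\xi$ and $E_I$ hold and $\sum\omega_{t,j}\ge Tm/(8\sqrt{L_2})$.

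The root has initial probability $1/2$. Every root action other than $I$ gives $\hat\pi$ net value at most $W_1$. So on this event, Lemma B.5 gives

$$V_0^*-V_0^{\hat\pi}\ge\frac14\big(w_1^I-W_1\big)\ge\frac\Gamma4+\frac{vT^2m}{128\sqrt{L_2}}=\frac\Gamma4+\Psi.$$

The event $\xi$ depends only on the MDP. By averaging, some realization of the MDP lies in $\xi$ and has conditional failure probability at least $1/3$. Fixing it also fixes the logger's rule. By Lemma B.3, this instance has all the stated properties. ∎

### B.4 Proof of Lemma B.3

**Values and gaps.** Every state has an uncharged action, so all optimal net values are nonnegative. Undescribed actions therefore have gap at least $1/2$.

We show by backward induction that the hub of value stage $t$ has optimal net value $w_t$. The final hub is worth $w_{T+1}$. Suppose the next hub, and hence the corridor, is worth $w_{t+1}$.

- A room $y_a$ with an open gate is worth $w_{t+1}$, and *pay* has gap $1/2$. With a shut gate it is worth $w_{t+1}-1/2$, which is also the gap of *gate*.
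- A room $y_a'$ with winning probability zero is worth $w_{t+1}$, which is also the gap of *bet*. Otherwise it is worth $w_{t+1}+|X_t|/(4L_1)$. In that case $X_t$ is even and nonzero, so *pass* has gap in $[1/(2L_1),1/4]$.
- At a door, the two actions differ in value by $0$, by $1/2$, or by a number in $[1/(2L_1),1/4]$.
- At a genuine junction, $a=\operatorname{sign}X_t$ is worth $w_t$. The other action has gap $2u|X_t|+\frac12(1-\frac1T-q)\ge\frac14$.
- At a decoy junction, an action with $aX_t\ge0$ is worth $w_t$. One with $aX_t<0$ is worth $w_t-2u|X_t|+q|X_t|/(4L_1)=w_t$. So the two actions tie.
- At the hub, *advance* is worth $w_t$ and *detour* is worth at most $w_{t+1}-1/4$. By (5), the gap is at least $7/32$.

In a trap stage, every room, the corridor, every door, the junction and the hub are worth $w_1$. A wrong key has gap $w_1$, *detour* has gap $1/2$, and the two actions at a door tie.

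Thus all positive gaps are at least $1/(2L_1)$, except possibly the gap between the two branches.

**The root.** We have $\sum_{t\le T}(1-1/T)^{t-1}\ge T/2$. By (5) and Lemma B.1, $w_1^I-w_1^J$ has mean at least $uT/(4\sqrt{L_1})=2\Gamma$ and variance at most $u^2TL_1$. So $\xi$ fails with probability at most $u^2TL_1/\Gamma^2=64L_1^2/T\le1/20$.

**Coverage.** On $\xi$, the computation above shows that an optimal policy enters branch $I$ and has a single optimal action at each state it visits. Its triples fall into three groups.

1. *The uncharged actions at $s_g$ and $s_b$.* Both behavior policies visit these with probability at least $1/4$ at every step.
2. *Root action $I$, the optimal hub and junction actions of branch $I$, and its corridor action in trap stages.* Under $\mu^{(1)}$, an episode enters branch $I$ with probability $\rho/2$. It survives all trap stages with probability at least $(1-\frac1{2T})^T\ge\frac12$, and all value stages with probability at least $\frac14$. It picks a given junction action with probability at least $\frac12$. Since $\lfloor N/2\rfloor\ge N/3$, the average coverage is at least $\rho/96=P$.
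3. *The keys of rooms with $Y^I_{t,j}\ne0$, the gate in $y_{\sigma_t}$, and the pass action in $y'_{\sigma_t}$.* The policy $\mu^{(2)}$ visits each with probability at least $1/(4m)$. It runs in at least half the episodes, so the average coverage is at least $1/(8m)\ge P$.

These bounds hold whatever label the decoy receives. ∎

### B.5 Proof of Lemma B.4

Fix $\vartheta^I$. We change the prior of $\vartheta^J$ from genuine to decoy one coordinate at a time, conditioning on all other coordinates at each change. A trajectory meets each junction step at most once. Its law under $\mu^{(1)}$ is therefore affine in each $X_t$ and in each $Y_{t,j}^2$.

*Changing $X_t$.* Put $\theta=X_t/L_1$. The law is $(1+\theta f)\mathsf P_0$, where $f=\pm2uL_1$ on trajectories that move from this junction to $s_g$ or $s_b$, and $f=0$ otherwise. Hence $\mathbb E_0f^2\le4\rho u^2L_1^2/T$.

*Changing $Y_{t,j}$.* Put $\theta=1-Y_{t,j}^2/L_2^2$. Let $p\ge1/2$ be the probability of moving from this junction to the corridor when $\theta=0$. Then $f=-1$ on trajectories that move to room $j$, $f=vL_2^2/p$ on those that move to the corridor, and $f=0$ otherwise. Hence

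$$\mathbb E_0f^2\le\rho\big(vL_2^2+2v^2L_2^4\big)\le2\rho vL_2^2.$$

In both cases $\lfloor N/2\rfloor\,\mathbb E_0f^2\le1$ by (4). By Lemma B.1, the two priors on $\theta$ share their moments of order below $L_1$ in the first case and below $L_2$ in the second. By Lemma B.2 and the triangle inequality, the laws of $(\vartheta^I,\mathcal D_1)$ in worlds $I$ and $0$ are within

$$T2^{-L_1}+Tm2^{-L_2}\le2^{-9}.$$

It remains to see that the same random map takes $(\vartheta^I,\mathcal D_1)$ to $(\mathcal O,\hat\pi)$ in both worlds.

- The label of branch $I$ is a function of $\vartheta^I$.
- The label of branch $J$ has the same conditional law in both worlds, by the logger's rule.
- The keys are uniform and independent of all of these variables.
- The policy $\mu^{(2)}$ is a function of $\mathcal O$. It plays only correct keys and open gates, and it never bets or visits a junction. So the law of the second batch is the same function of $\mathcal O$ in every world.

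Thus $\hat\pi$ is obtained from $\mathcal O$ by a fixed random map that does not involve the remaining keys. Both claims follow. ∎

### B.6 Proof of Lemma B.5

Let $W_{T+1}\le w_1^J$ be the positive part of the net value of $\pi$ at the hub of the first value stage. Put $\lambda_t=v\sum_jY_{t,j}^2\omega_{t,j}$. By (4), $\lambda_t\le1/(2T)$. At the hub of trap stage $t$:

- *Advance* yields at most $(1-\lambda_t)W_{t+1}$.
- *Detour* yields at most $W_{t+1}-1/2\le(1-\lambda_t)W_{t+1}$, because $W_{t+1}\le T$.
- Any other action yields a negative value.

Since $\sum_t\lambda_t\le1/2$,

$$W_1\le w_1^J\prod_t(1-\lambda_t)\le w_1^J\Big(1-\frac12\sum_t\lambda_t\Big).$$

Finally $w_1^J\ge T/2$, and $Y_{t,j}^2\ge1$ because $Y_{t,j}$ is odd in the decoy. ∎

## C Proof of Proposition 4.1

Assign each trajectory to one of two parts by a fair coin. Write $\bar d(z)=\frac1N\sum_kd^{\mu^k}(z)$. In each part, the count of $z$ is a sum of independent indicators with total mean $N\bar d(z)/2$.

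Let $K$ be the set of triples seen at least $NP/4$ times in the first part. In this section put $n=\lceil NP/16\rceil$, and define $\beta$ accordingly. By Chernoff bounds, with probability at least $1-\delta/2$:

- $Z^*\subseteq K$;
- every $z\in K$ has $\bar d(z)\ge P/4$;
- every $z$ with $\bar d(z)\ge P/4$ is seen at least $n$ times in the second part.

Give the second part its own tapes. Because the policies are fixed in advance, these tapes are independent of $K$.

Modify the MDP by sending each triple outside $K$, with zero reward, to a sink of value zero. No policy gains value, and $\pi^*$ keeps its value when $Z^*\subseteq K$. Let $\hat V$ and $\hat\pi$ solve the modified MDP with the kernels on $K$ replaced by $\hat p_z^{(n)}$.

Here $\hat V_{h+1}$ is independent of the tapes at step $h$. By Bernstein's inequality, with probability at least $1-\delta/2$,

$$|(\hat p_z^{(n)}-p_z)^\top\hat V_{h+1}|\le2\varphi_n(p_z,\hat V_{h+1})\quad\text{for all }z\in K.$$

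Apply Lemma A.2 in the modified MDP with $W=\hat V$ and $\kappa=2$, once along $\hat\pi$ and once along $\pi^*$. With $\hat V_0=\mathbb E_{s\sim p_0}\hat V_1(s)$, this gives $V_0^{\hat\pi}\ge\hat V_0-28\beta$ and $V_0^*\le\hat V_0+28\beta$. For large $C$ we have $56\beta\le\epsilon$. ∎
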